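# How much is a multivariate observation worth for estimating the tail exponent?

Claude

*Autonomous unpublished manuscript*

**Abstract** Kim and Lee (2017) estimate the tail exponent $\alpha$ of a regularly varying vector by a signed average of the Hill estimators of its convex combinations. We determine how much can be gained in this way, and whether another method can gain more. We consider i.i.d. nonnegative $d$-vectors, with $d$ fixed as the sample size $n$ grows, whose convex combinations obey a common Hall–Welsh second-order bound with known constants. In terms of asymptotic minimax risk, one vector is worth at most a constant times $d^{\max(1,\alpha/2)}$ univariate observations, and this order is attained. If the second-order bound is imposed up to a Hellinger error $o(n^{-1/2})$, we find the minimax risk for every tail dependence structure within the factor $5/4$. Data-driven signed averages over directions and sample fractions are then minimax within any larger factor. At a common sample fraction, the largest variance reduction has order $d^{\max(1,\alpha/2)}$ for signed weights. For nonnegative weights it has order $d$, $d\sqrt{\log d}$ or $d^{\alpha/4}$, according as $\alpha<4$, $\alpha=4$ or $\alpha>4$.

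**Keywords** Tail exponent · Multivariate regular variation · Hill's estimator · Minimax risk · Lewis position

## 1 Introduction

The accuracy with which a tail exponent can be estimated from a univariate sample is well understood. Hall and Welsh (1984) found the best rate under a second-order bound, and the estimator of Hill (1975) attains it. Drees (2001) obtained minimax bounds at the level of constants. For vectors whose coordinates share an exponent, Dematteo and Clémençon (2016), Kinsvater et al. (2016) and Daouia et al. (2024) optimized linear combinations of the marginal Hill estimators, and Necir (2026) pooled finitely many directions under censoring. These results give optimality within a prescribed linear class.

Kim and Lee (2017) noticed that every convex combination of the coordinates, or *portfolio*, has the same exponent. They averaged the Hill estimators of all portfolios against a signed measure and proved asymptotic normality. They formulated the choice of the measure and of the sample fraction as optimization problems, whose values remained unknown. This raises three questions. How much information do the portfolios contain? Does averaging extract it? Are negative weights useful?

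We answer these questions for nonnegative vectors whose portfolios obey a common, known second-order bound. No rate is assumed for the convergence to the multivariate limit, and $n\to\infty$ with $d$ fixed. To each tail measure $\mu$ we attach a number $G(\mu)$. Theorem 1 shows that $n$ vectors are worth $nG(\mu)$ univariate observations, within the factor $5/4$ in risk, and that signed averages of Hill estimators realize this gain. Its lower bound covers all estimators, in a model that tolerates a Hellinger error $o(n^{-1/2})$ in the second-order bound. Theorem 2 shows that the largest gain has order $d^{\max(1,\alpha/2)}$, with or without that tolerance. Thus, for $\alpha>2$, one dependent vector can be worth far more than $d$ independent scalars. Theorem 3 gives the extremal order of Kim and Lee's variance problem. With nonnegative weights, superlinear variance reduction begins only at $\alpha=4$.

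Several tools are borrowed. The comparison of linear and arbitrary estimators through a hardest one-dimensional subproblem is due to Ibragimov and Khas'minskii (1985) and Donoho (1994), and Drees (2001) used this approach for univariate tails. The number $d^{\max(1,\alpha/2)}$ comes from the change of density of Lewis (1978) and Schechtman and Zvavitch (2001). In computer science it is the known bound on total $\ell_\alpha$ sensitivity (Woodruff and Yasuda 2023), and nearly orthogonal vectors are known extremal examples for related problems (Li et al. 2021). Such vectors alone do not give a small variance for an average of Hill estimators, because their many small overlaps accumulate. We cancel these overlaps with negative weights.

Section 2 states the results, Sect. 3 treats two examples, and Sect. 4 discusses the scope of the conclusions. The proofs occupy Sect. 5.

## 2 Main results

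Let $U_1,\dots,U_n$ be independent copies of $U\in[0,\infty)^d$, and let $\mathbb S=\{\lambda\in[0,1]^d:\sum_j\lambda_j=1\}$. Denote by $\mathcal M(d,\alpha)$ the set of measures on $[0,\infty)^d\setminus\{0\}$ of the form
$$\mu(E)=\int_0^\infty P(t^{-1/\alpha}Z\in E)\,dt,$$
where $Z\ge0$ and $0<\mathrm EZ_j^\alpha<\infty$ for all $j$. These are the limit measures of multivariate regular variation with exponent $\alpha$ and nondegenerate margins. We call $Z$ a *generator* of $\mu$; a multiple of the spectral vector is one choice. Put
$$w(\lambda)=\mathrm E(\lambda'Z)^\alpha,\qquad f_\lambda=\frac{(\lambda'Z)^\alpha}{w(\lambda)},\qquad T_\lambda(x)=\frac{w(\lambda)}{(\lambda'x)^{\alpha}}.$$
Then $\mathrm Ef_\lambda=1$, $T_\lambda(t^{-1/\alpha}Z)=t/f_\lambda$ and $\mu(T_\lambda<s)=s$. Since $f_\lambda$ and $T_\lambda$ do not change when $\lambda$ is rescaled, we may name a portfolio by any positive multiple of it.

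Fix $A,\rho>0$. Let $\mathcal W(a,t_0)$ be the Hall–Welsh class of laws of variables $X\ge0$ such that, for some $C>0$, the variable $CX^{-a}$ has a density $g$ on $(0,t_0)$ with
$$|g(t)-1|\le At^\rho. \tag{1}$$
Define the real number $k=k_n$ and two constants by
$$\sqrt k\,A(k/n)^\rho=1,\qquad r=\frac{2\rho}{2\rho+1},\qquad c_r=r^r(1-r)^{1-r}.$$
As usual in local minimax theory, the law $P_n$ of $U$ may vary with $n$. We call $(P_n)$ *admissible for* $\mu\in\mathcal M(d,\alpha)$ if, apart from finitely many $n$, the following conditions hold.

**B1** $P_n$ is multivariate regularly varying with exponent $\alpha_n\to\alpha$. For some $a_n>0$, $(n/k)P_n(U/a_n\in E)\to\mu(E)$ for every $\mu$-continuity set $E$ bounded away from $0$.

**B2** There is $t_0>0$ such that, for each $\lambda\in\mathbb S$, the law of $\lambda'U$ is within Hellinger distance $o(n^{-1/2})$ of $\mathcal W(\alpha_n,t_0)$.

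The sequence is *strictly admissible* if, for large $n$, the laws in **B2** all belong to $\mathcal W(\alpha_n,t_0)$. The risk of a sequence $\hat\gamma=(\hat\gamma_n)$ of estimators of $1/\alpha_n$ is
$$R(\hat\gamma;\mu)=\sup_{L>0}\ \sup_{(P_n)}\ \limsup_{n\to\infty}\ \mathrm E\big[L\wedge k(\alpha_n\hat\gamma_n-1)^2\big],$$
where $(P_n)$ ranges over the admissible sequences. Using only strictly admissible sequences defines $R_{\rm s}\le R$.

*Remark 1* A fixed nonnegative law satisfying the assumptions of Kim and Lee (2017) is strictly admissible if their second-order exponents satisfy $\gamma_\lambda\le-\rho\alpha$ and $A$ is large enough. The error tolerated in **B2** is asymptotically undetectable from $n$ observations of $\lambda'U$.

Let $U^{(\lambda)}_{(yk+1)}$ be the $\lfloor yk+1\rfloor$th largest of the $\lambda'U_i$. Let $\Phi$ be the space of finitely supported signed measures on $\mathbb S\times(0,\infty)$, and $\Phi_1$ the subset with total mass one. For $\varphi\in\Phi_1$, set
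$$\mathrm H_n(\lambda,y)=\frac1{yk}\sum_{i=1}^n\Big(\log\lambda'U_i-\log U^{(\lambda)}_{(yk+1)}\Big)_+,\qquad \mathrm H_n(\varphi)=\sum_{\lambda,y}\varphi(\lambda,y)\mathrm H_n(\lambda,y).$$
We put $\mathrm H_n(\lambda,y)=0$ if the threshold is zero or undefined. With $\psi_y(s)=y^{-1}\{\log(y/s)-1\}\mathbf 1(s<y)$, define
$$V(\varphi)=\int\Big\{\sum_{\lambda,y}\frac{\varphi(\lambda,y)}y\mathbf 1(T_\lambda<y)\Big\}^2d\mu,\qquad B(\varphi)=\sum_\lambda\int_0^\infty\Big|\sum_y\varphi(\lambda,y)\psi_y(s)\Big|s^\rho ds.$$
These will be the asymptotic variance and a bound on the asymptotic bias.

The weights can be chosen from the data by a convex program. For $m\in\mathbb N$, let $\hat\varphi_{n,m}$ minimize
$$\frac1k\sum_{i=1}^n\Big\{\sum_{\lambda,y}\frac{\varphi(\lambda,y)}y\mathbf 1\big(\lambda'U_i>U^{(\lambda)}_{(yk+1)}\big)\Big\}^2+B(\varphi)^2+\frac1m\sum_{\lambda,y}\varphi(\lambda,y)^2 \tag{2}$$
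over those $\varphi\in\Phi_1$ supported on the grid $\{2^m\lambda\in\mathbb Z^d,\ 2^my\in\mathbb N,\ y\le m\}$. This requires $A$ and $\rho$, but neither $\alpha$ nor $\mu$.

Finally, let $\Pi_\lambda:L^2(\mu)\to L^2(0,\infty)$ be the adjoint of the isometry $\psi\mapsto\psi\circ T_\lambda$, where $\psi(\infty)=0$. Call $h\in L^2(\mu)$ *$(\tau,b)$-feasible* if for every $\lambda\in\mathbb S$ there is $a_\lambda\in\mathbb R$ with
$$|\Pi_\lambda h(s)+\tau\log s-a_\lambda|\le bs^\rho\quad\text{for almost all }s>0. \tag{3}$$
Such a perturbation changes the exponent of all portfolios by the same amount, up to a second-order remainder. Let $I(\mu)$ be the infimum of $\|h\|^2$ over $(1,1)$-feasible $h$. For $d=1$ this is a constant $I_1$ depending only on $\rho$. Both quantities are positive and finite (Lemma 3), and we define
$$G(\mu)=I(\mu)/I_1.$$

**Theorem 1** *Let $\mu\in\mathcal M(d,\alpha)$ and $R^\circ=c_r\{I_1G(\mu)\}^{-r}$.*

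(i) *Every sequence of estimators, even one depending on $\mu$, satisfies $R(\hat\gamma;\mu)\ge\frac45R^\circ$.*

(ii) *For $\varphi\in\Phi_1$ we have $R(\mathrm H_n(\varphi);\mu)\le V(\varphi)+B(\varphi)^2$, and the infimum of the right side is $R^\circ$.*

(iii) $\limsup_{m\to\infty}R(\mathrm H_n(\hat\varphi_{n,m});\mu)\le R^\circ$.

On the original scale the risk is $R^\circ/k=c_rA^{2(1-r)}\{I_1\,nG(\mu)\}^{-r}$. Hence $G(\mu)$ multiplies the sample size. The next theorem determines how large it can be. Write $\kappa_d=d^{\max(1,\alpha/2)}$.

**Theorem 2** (i) *Every $\mu\in\mathcal M(d,\alpha)$ satisfies $1\le G(\mu)\le\kappa_d$. Moreover, every sequence of estimators satisfies*
$$R_{\rm s}(\hat\gamma;\mu)\ge\tfrac45c_r(I_1\kappa_d)^{-r}.$$

(ii) *If $\mu$ is concentrated on the coordinate axes, then $G(\mu)=d$, which is the maximum when $\alpha\le2$. If $\alpha>2$, there is $c=c(\alpha,\rho)>0$ such that, for every $d$, some $\mu\in\mathcal M(d,\alpha)$ has $G(\mu)\ge c\,d^{\alpha/2}$.*

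Kim and Lee's estimator uses a single level $y=1$ and a finite signed measure $\varphi$ of mass one on $\mathbb S$. By (6) below, its asymptotic variance is $v(\varphi;\mu)/(k\alpha^2)$, where
$$v(\varphi;\mu)=\iint\mathrm E(f_{\lambda_1}\wedge f_{\lambda_2})\,\varphi(d\lambda_1)\varphi(d\lambda_2)=\mathrm E\int_0^\infty\varphi\{\lambda:f_\lambda>t\}^2dt. \tag{4}$$
A single Hill estimator has $v=1$. Minimizing (4) is problem (13) of their paper in the case of negligible bias. Let $g_\pm(d,\alpha)$ be the supremum of $1/v(\varphi;\mu)$ over $\mu\in\mathcal M(d,\alpha)$ and all such $\varphi$. Let $g_+(d,\alpha)$ be the supremum when $\varphi\ge0$.

**Theorem 3** *For $d\ge2$, with implied constants depending only on $\alpha$,*
$$g_\pm(d,\alpha)\asymp d^{\max(1,\alpha/2)},\qquad g_+(d,\alpha)\asymp\begin{cases}d,&\alpha<4,\\ d\sqrt{\log d},&\alpha=4,\\ d^{\alpha/4},&\alpha>4.\end{cases}$$
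*The first order is attained with total variation $|\varphi|\le5$. If $\varphi$ has at most $m$ support points, then $v(\varphi;\mu)\ge1/m$ for every $\mu$.*

*Remark 2* By the last assertion, pooling the $d$ coordinates at a common sample fraction reduces the variance by at most the factor $d$, whatever the signs of the weights. For regularly varying vectors, this settles a point left open for $d>3$ in Remark 2 of the preprint version of Daouia et al. (2024). For $2<\alpha<4$, a superlinear reduction at a common sample fraction requires both portfolios and negative weights.

## 3 Examples

### 3.1 The elliptical model

The simulations of Kim and Lee (2017) use positive parts of a multivariate $t$ vector. Up to a constant, a generator is $Z=(X_1^+,\dots,X_d^+)'$, where $X$ is centered Gaussian with standard deviations $\sigma_j>0$. Let $X_0$ be standard normal and $p=\alpha(1+\rho)$. Minkowski's inequality and its reverse give
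$$\|\lambda'Z\|_p\le\|X_0^+\|_{p\vee1}\sum_j\lambda_j\sigma_j,\qquad\|\lambda'Z\|_\alpha\ge\|X_0^+\|_{\alpha\wedge1}\sum_j\lambda_j\sigma_j.$$
Lemma 3 below therefore yields
$$G(\mu)\le\big(\|X_0^+\|_{p\vee1}/\|X_0^+\|_{\alpha\wedge1}\big)^{p/\rho}.$$
For these tail measures the gain is bounded, uniformly in the dimension and the correlation matrix.

### 3.2 Sparse factor models

Arrange $d=q^2$ coordinates in a $q\times q$ array. A *random pattern of order $q$* is a $0$–$1$ vector with exactly one $1$ in each row, the positions being independent and uniform. Draw independent patterns $\theta_1,\dots,\theta_N$ and discard the coordinates that none of them uses. Let $\mu_N$ be the tail measure of exponent $\alpha$ with equal mass on the rays through the $\theta_j$. It is the tail measure of a linear model with these loadings and $N$ i.i.d. Pareto factors.

**Proposition 1** *There are $C=C(\alpha)$ and $c=c(\rho)>0$ such that $cN\le G(\mu_N)\le N$ with probability at least $1-CNd^{-\alpha/2}$.*

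Thus, for $N$ up to a small multiple of $d^{\alpha/2}$, a typical tail measure of this kind has a gain of the same order as $N$ independent coordinates. When $\alpha>2$, this allows many more factors than coordinates.

## 4 Conclusion and discussion

Under **B1** and **B2**, no estimator can lower the minimax risk of optimized signed averages of Hill estimators by more than one fifth. The gain from multivariate data stays bounded in the elliptical example and can reach order $d^{\max(1,\alpha/2)}$, but no more.

The results assume known $A$ and $\rho$, and they do not say how large $n$ must be relative to $d$. The tolerance in **B2** is needed only in our proof of Theorem 1(i). We do not know whether that bound holds for $R_{\rm s}$ at every $\mu$, whereas the extremal order in Theorem 2 holds for both risks. Theorem 3 compares variances at a common sample fraction. It does not assert that negative weights are necessary for minimax risk when the sample fraction is free.

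## 5 Proofs

### 5.1 Preliminary results

Given a generator $Z$, let $\nu$ be the product of Lebesgue measure on $(0,\infty)$ and the law of $Z$. We embed $L^2(\mu)$ isometrically in $L^2(\nu)$ by $h(t,z)=h(t^{-1/\alpha}z)$, with $h(0)=0$. A change of variables gives
$$\Pi_\lambda h(s)=\mathrm E\{f_\lambda h(sf_\lambda,Z)\}. \tag{5}$$
This formula extends $\Pi_\lambda$ to a contraction on $L^2(\nu)$ that vanishes on the orthogonal complement of $L^2(\mu)$.

Integration gives $\int\psi_y=0$, $\int\psi_y(s)\log s\,ds=-1$ and $\int\psi_a\psi_b=(a\wedge b)/(ab)$. Also $\int|\psi_y|s^\rho ds=b_\rho y^\rho$, where $b_\rho=\int|\psi_1|s^\rho ds$. Consequently,
$$\langle\psi_{y_1}\circ T_{\lambda_1},\psi_{y_2}\circ T_{\lambda_2}\rangle=\frac{\mathrm E(y_1f_{\lambda_1}\wedge y_2f_{\lambda_2})}{y_1y_2}=\frac{\mu(T_{\lambda_1}<y_1,T_{\lambda_2}<y_2)}{y_1y_2}. \tag{6}$$
This is the familiar covariance of two Hill estimators (cf. Daouia et al. 2024). In particular, $V(\varphi)=\|\Psi\varphi\|^2$, where $\Psi\varphi=\sum\varphi(\lambda,y)\,\psi_y\circ T_\lambda$.

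**Lemma 1** *For an admissible sequence and $\varphi\in\Phi_1$, there are constants $b_n$ with $|b_n|\le B(\varphi)$ such that*
$$\sqrt k\{\alpha_n\mathrm H_n(\varphi)-1\}-b_n\rightsquigarrow\mathrm N(0,V(\varphi)).$$
*On a fixed grid, the coefficients of the first quadratic form in* (2) *converge in probability to those of $V$.*

*Proof* Fix $\lambda$. Let $Q_n\in\mathcal W(\alpha_n,t_0)$ be the approximating law in **B2**, with constant $C_n$. Put
$$S_i=\frac nkC_n(\lambda'U_i)^{-\alpha_n},\qquad F_n(s)=\frac1k\sum_i\mathbf 1(S_i\le s).$$
Suppose first that the $\lambda'U_i$ have law $Q_n$. By (1), on any bounded interval and for large $n$,
$$F_n(s)=s+k^{-1/2}\{W_{n,\lambda}(s)+\beta_{n}(s)\},\qquad\beta_n(s)=\int_0^su_{n,\lambda},\qquad|u_{n,\lambda}(s)|\le s^\rho.$$
Here $W_{n,\lambda}$ is the centered tail empirical process. It is asymptotically equicontinuous and tight, and $\mathrm E|W_{n,\lambda}(s)|\le\sqrt{2s}$.

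The $\lfloor yk+1\rfloor$th smallest $S_i$, say $\hat y$, converges to $y$ in probability and satisfies $F_n(\hat y)=y+O_P(1/k)$. Hence
$$\sqrt k(\hat y-y)=-W_{n,\lambda}(y)-\beta_n(y)+o_P(1).$$
Since $\alpha_n\mathrm H_n(\lambda,y)=y^{-1}\int_0^{\hat y}F_n(s)\,ds/s$, we obtain
$$\sqrt k\{\alpha_n\mathrm H_n(\lambda,y)-1\}=\frac1y\Big\{\int_0^yW_{n,\lambda}(s)\frac{ds}s-W_{n,\lambda}(y)\Big\}+\int\psi_yu_{n,\lambda}+o_P(1). \tag{7}$$

By **B2**, the true law of $(\lambda'U_i)_{i\le n}$ is within total variation $o(1)$ of $Q_n^{\otimes n}$. Therefore (7), equicontinuity, tightness and the negligibility of the integral near $0$ also hold under $P_n$. The probabilities of $\{S_1\le s\}$ under the two laws differ by $o(n^{-1/2})\sqrt{k/n}$, so $\mathrm EW_{n,\lambda}(s)\to0$ under $P_n$.

In particular, $(n/k)P_n(S_1\le1)\to1$. Condition **B1** then forces $(n/k)C_na_n^{-\alpha_n}\to w(\lambda)$, and it gives
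$$\mathrm{Cov}\{W_{n,\lambda_1}(s_1),W_{n,\lambda_2}(s_2)\}\to\mu(T_{\lambda_1}<s_1,T_{\lambda_2}<s_2).$$
By Lindeberg's theorem, finitely many of these processes converge jointly to $W(\mathbf 1(T_\lambda<s))$, where $W$ is isonormal on $L^2(\mu)$. The first term in (7) thus converges to $W(\psi_y\circ T_\lambda)$. Summing against $\varphi$ proves the first claim. The second follows from Chebyshev's inequality for the joint exceedance counts, their monotonicity in the thresholds, and $\hat y\to y$. □

The next lemma is Lewis's change of density. We include its short proof.

**Lemma 2** *Every $\mu\in\mathcal M(d,\alpha)$ has a bounded generator with $\sup_\lambda f_\lambda\le\kappa_d$.*

*Proof* Take a generator $Z_0$ and work in the span of its support, of dimension $d_0\le d$. Let $\Lambda$ maximize $|\det\Lambda|$ on the compact set $\{\mathrm E|\Lambda Z_0|^\alpha=1\}$. Under the probability measure with density $|\Lambda Z_0|^\alpha$, the vector $Z=Z_0/|\Lambda Z_0|$ is a bounded generator, and $\omega=\Lambda Z$ is a unit vector. For any matrix $M$, the function
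$$\log|\det(\mathrm{Id}+\epsilon M)|-\frac{d_0}\alpha\log\mathrm E|(\mathrm{Id}+\epsilon M)\omega|^\alpha$$
is maximal at $\epsilon=0$. Differentiation gives $\mathrm E\omega\omega'=\mathrm{Id}/d_0$.

For a unit vector $u$ we have $|u'\omega|\le1$. Hence $\mathrm E|u'\omega|^\alpha\ge1/d_0$ if $\alpha\le2$. If $\alpha\ge2$, Jensen's inequality gives $\mathrm E|u'\omega|^\alpha\ge d_0^{-\alpha/2}$. Each $f_\lambda$ has the form $|u'\omega|^\alpha/\mathrm E|u'\omega|^\alpha$, and the claim follows. □

**Lemma 3** *We have $0<I_1<\infty$ and, for every generator,*
$$1\le G(\mu)\le\sup_\lambda\big(\mathrm Ef_\lambda^{1+\rho}\big)^{1/\rho}.$$
*In particular, $G(\mu)\le K$ if $\sup_\lambda f_\lambda\le K$, and hence $G(\mu)\le\kappa_d$.*

*Proof* For $d=1$, feasibility of $u\in L^2(0,\infty)$ means $|u(s)+\log s-a|\le s^\rho$. The function $-\mathbf 1(s\le s_0)\log s$ is feasible for large $s_0$, so $I_1<\infty$. Integration against $\psi_y$ gives $1\le\|u\|y^{-1/2}+b_\rho y^\rho$, so $I_1>0$. Since $\Pi_\lambda$ is a contraction, $I(\mu)\ge I_1$.

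Let $K$ be the stated supremum, assumed finite. For feasible $u$, set $h(t,z)=u(t/K)$. By (5),
$$\big|\Pi_\lambda h(s)+\log s-a+\mathrm Ef_\lambda\log(f_\lambda/K)\big|\le s^\rho K^{-\rho}\,\mathrm Ef_\lambda^{1+\rho}\le s^\rho.$$
The projection of $h$ on $L^2(\mu)$ is therefore feasible, with squared norm at most $K\|u\|^2$. The last assertion follows from $\mathrm Ef_\lambda=1$ and Lemma 2. □

### 5.2 The optimal weights

Write $I=I(\mu)$. For $\tau,b>0$ and $c=(\tau/b)^{1/\rho}$, the map $h(t,z)\mapsto\tau^{-1}h(ct,z)$ is a bijection from $(\tau,b)$-feasible to $(1,1)$-feasible functions. Hence
$$\inf\{\|h\|^2:h\text{ is }(\tau,b)\text{-feasible}\}=I\,\tau^{2/r}b^{-1/\rho}. \tag{8}$$

**Proposition 2** $\inf_{\varphi\in\Phi_1}\{V(\varphi)+B(\varphi)^2\}=c_rI^{-r}$.

*Proof* Let $\mathrm m(\varphi)$ denote total mass. We first show that $h$ is $(\tau,b)$-feasible if and only if
$$|\langle h,\Psi\varphi\rangle-\tau\,\mathrm m(\varphi)|\le bB(\varphi)\quad\text{for all }\varphi\in\Phi. \tag{9}$$
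Necessity follows by integrating (3).

Conversely, fix $\lambda$ and put $u(s)=\Pi_\lambda h(s)+\tau\log s$. Then (9) gives $|\int u\psi|\le b\int|\psi|s^\rho ds$ on the span of the $\psi_y$. For each $Y$, the functions $\psi_y$, $y\le Y$, span a dense subspace of the mean-zero functions in $L^2(0,Y)$. Indeed, if a function is orthogonal to all of them, its primitive satisfies $F(y)=\int_0^yF(s)\,ds/s$, and so $F$ is linear.

The inequality therefore holds for every mean-zero $\psi\in L^2$ of bounded support. Apply it to differences of normalized indicators of small intervals. At all Lebesgue points $s_1,s_2$ of $u$ we get $|u(s_1)-u(s_2)|\le b(s_1^\rho+s_2^\rho)$. Over these points, $\sup\{u(s)-bs^\rho\}\le\inf\{u(s)+bs^\rho\}$, and any $a_\lambda$ between the two sides satisfies (3).

Let $\tau_0^2$ be the infimum in the proposition. Choose $b^2=1-r$ and $\tau^2=c_rI^{-r}$, so that (8) equals $r$. For $\varphi\in\Phi_1$, (9) gives
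$$\tau\le\sqrt{rV(\varphi)}+\sqrt{1-r}\,B(\varphi)\le\{V(\varphi)+B(\varphi)^2\}^{1/2}.$$
Thus $\tau_0^2\ge c_rI^{-r}$.

For the reverse inequality, equip $L^2(\mu)\times\Phi$ with the seminorm $\{\|g\|^2+B(\varphi)^2\}^{1/2}$. It dominates the linear functional $(\Psi\varphi,\varphi)\mapsto\tau_0\mathrm m(\varphi)$. The Hahn–Banach theorem provides $h\in L^2(\mu)$, a linear functional $\ell$ and $b\ge0$ with
$$\tau_0\mathrm m(\varphi)=\langle h,\Psi\varphi\rangle+\ell(\varphi),\qquad|\ell|\le bB,\qquad\|h\|^2+b^2\le1.$$
By (9), $h$ is $(\tau_0,b')$-feasible for every $b'>b$. Hence (8) yields $\tau_0^2\le I^{-r}\|h\|^{2r}b^{2(1-r)}\le c_rI^{-r}$. □

### 5.3 Least favorable distributions

Take the generator of Lemma 2 and put $K=\kappa_d$. Fix $\tau>0$ and $0<b<1$. For $\eta\in[-1,1]$, set
$$\delta=\eta/\sqrt k,\qquad\alpha_n=\alpha(1-\delta\tau),\qquad l_n=\log n,\qquad s_n=n/(2kK).$$
Suppose that $h_n\to h\ne0$ in $L^2(\nu)$ and that, for constants $a_0$ and $C$,
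$$h_n(t,z)=a_0-\tau\log t\ \ (t\le1/l_n),\qquad|h_n(t,z)|\le l_n^C\,\mathbf 1(t\le Kl_n)\ \ (t>1/l_n). \tag{10}$$
For each $p\ge1$, the integral $\int|h_n|^pe^{2|\delta h_n|}d\nu$ is then bounded by a power of $l_n$. Both $k$ and $n/k$ grow like powers of $n$.

Define $P_{n,\eta}$ as follows. Draw $(t,z)$ from the subprobability measure $(k/n)e^{\delta h_n}d\nu$ on $\{t\le n/(2k)\}$, and set $U=(kt/n)^{-1/\alpha}z$. With the remaining probability, which tends to $1/2$, set $U=0$.

Condition **B1** holds with $a_n=(n/k)^{1/\alpha}$. The convergence follows from $\int|e^{\delta h_n}-1|d\nu\to0$. For fixed $n$, sufficiently large values of $|U|$ arise only from $t\le1/l_n$, where the density is proportional to $t^{-\delta\tau}$. This gives multivariate regular variation with exponent $\alpha_n$.

**Lemma 4** *For every sequence of estimators and every $L\ge4\tau^2$,*
$$\sup_{|\eta|\le1}\limsup_n\mathrm E_{n,\eta}\big[L\wedge k(\alpha_n\hat\gamma_n-1)^2\big]\ge\frac45\,\frac{\tau^2}{1+\|h\|^2}.$$

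*Proof* We may reveal the latent pairs $(t_i,z_i)$, setting $h_n=0$ on draws from the remaining mass. Let $N_0$ be the number of such draws, and let
$$c_n=\int(e^{\delta h_n}-1)d\nu=\delta\int h_nd\nu+\tfrac12\delta^2\|h\|^2+o(1/k).$$
Under $\eta=0$, $N_0$ is binomial$(n,1/2)$. Since $kc_n/\sqrt n\to0$, the log-likelihood ratio is
$$\delta\sum_ih_n(t_i,z_i)+N_0\log(1-2kc_n/n)=\eta\Delta_n-\tfrac12\eta^2\|h\|^2+o_P(1).$$
Here $\Delta_n=k^{-1/2}\{\sum_ih_n(t_i,z_i)-k\int h_nd\nu\}$, which converges to $\mathrm N(0,\|h\|^2)$ by Lyapunov's theorem.

Let $\xi_n$ be the projection of $\sqrt k(\alpha\hat\gamma_n-1)$ on $[-\tau,\tau]$. The truncated loss is at least $(\xi_n-\eta\tau)^2-o(1)$. Choose a subsequence along which $(\xi_n,\Delta_n)$ converges in law under $\eta=0$. By Le Cam's third lemma, $\xi_n$ converges along it, under every $\eta$, to a single randomized estimator based on an observation from $\mathrm N(\eta\|h\|,1)$.

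The minimax quadratic risk for the mean of $\mathrm N(\vartheta,1)$, $|\vartheta|\le x$, is at least $\frac45x^2/(1+x^2)$ (Donoho et al. 1990). Rescaling proves the lemma. □

It remains to arrange **B2**. Let $u\in L^2(0,\infty)$ satisfy $|u(s)+\tau\log s-a|\le bs^\rho$ everywhere. Define $u^{[n]}(s)$ to be $a-\tau\log s$ on $(0,1/l_n]$, $u(s)$ on $(1/l_n,l_n]$, and $0$ beyond $l_n$. Then $u^{[n]}\to u$ in $L^2$.

**Lemma 5** *Let $F\in(0,1]$ be random, with $\mathrm EF^{-1}\le K$. Suppose that $S\in(0,\infty]$ has density $(k/n)\mathrm E\exp\{\delta u^{[n]}(sF)\}$ on $(0,s_n)$. Then every positive multiple of $S^{-1/\alpha}$ has its law in $\mathcal W(\alpha_n,1/(4K))$ for $n\ge n_0$, where $n_0$ does not depend on $F$.*

*Proof* Write $u^{[n]}(s)=a-\tau\log s+e_n(s)$. For large $n$ we have $|e_n(s)|\le bs^\rho$ for all $s$. Also $e_n=0$ on $(0,1/l_n]$, and $\sup_{s\le n}|\delta e_n(s)|\to0$. Jensen's inequality gives $K^{-|\delta\tau|}\le\mathrm EF^{-\delta\tau}\le K^{|\delta\tau|}$.

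The variable
$$T=\frac kn\,\frac{e^{\delta a}\,\mathrm EF^{-\delta\tau}}{1-\delta\tau}\,S^{1-\delta\tau}$$
is a multiple of $(S^{-1/\alpha})^{-\alpha_n}$. At the point $t$ corresponding to $s<s_n$, its density is
$$g(t)=\mathrm E\big\{F^{-\delta\tau}e^{\delta e_n(sF)}\big\}\big/\mathrm EF^{-\delta\tau}.$$
This equals $1$ if $s\le1/l_n$. Uniformly for $1/l_n<s\le s_n$, we have $t\sim ks/n$ and
$$|g(t)-1|\le(1+o(1))\,bs^\rho/\sqrt k=(1+o(1))\,bAt^\rho.$$
Since $b<1$ and $s_n$ corresponds to $t\sim1/(2K)$, the lemma follows. □

### 5.4 The proof of Theorem 1

(i) Let $h\in L^2(\mu)$ be $(\tau,b)$-feasible. Let $h_n$ equal $-\tau\log t$ for $t\le1/l_n$, $h\mathbf 1(|h|\le l_n)$ for $1/l_n<t\le l_n$, and $0$ otherwise. Then (10) holds and $h_n\to h$.

To verify **B2**, fix $\lambda$. Put $S=t/f_\lambda(z)$, with $S=\infty$ when $\lambda'U=0$. Then $\lambda'U$ is a constant multiple of $S^{-1/\alpha}$. On $(0,s_n)$, the density of $S$ is $(k/n)(1+x_n)$, where $x_n=\Pi_\lambda(e^{\delta h_n}-1)$.

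Let $u$ be a version of $\Pi_\lambda h$ satisfying (3) everywhere, and put $\tilde x_n=\exp(\delta u^{[n]})-1$. Define a second law for $S$ with density $(k/n)(1+\tilde x_n)$ on $(0,s_n)$ and proportional to the true law on $[s_n,\infty]$. By Lemma 5 with $F=1$, the corresponding law of $\lambda'U$ belongs to $\mathcal W(\alpha_n,1/(4K))$.

Both $\sqrt kx_n$ and $\sqrt k\tilde x_n$ converge to $\eta u$ in $L^2$. We have $\sqrt{1+x}-1=x/(1+\sqrt{1+x})$, and for $x=x_n$ or $\tilde x_n$ the factor $1/(1+\sqrt{1+x})$ is bounded and converges to $1/2$ in measure. Therefore
$$k\int_0^{s_n}\big(\sqrt{1+x_n}-\sqrt{1+\tilde x_n}\big)^2ds\to0.$$
The two masses of $[s_n,\infty]$ eventually exceed $1/3$. They differ by at most $(k/n)\sqrt{s_n}\,\|x_n-\tilde x_n\|=o(n^{-1/2})$. Hence the squared Hellinger distance between the two laws is $o(1/n)$, and $(P_{n,\eta})$ is admissible.

Choose $\tau$ so that (8) equals $r/(1-r)$, and let $\|h\|^2$ approach that value. Lemma 4 gives $R(\hat\gamma;\mu)\ge\frac45c_rI^{-r}b^{2(1-r)}$. Now let $b\uparrow1$.

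(ii) This follows from Lemma 1 and Proposition 2.

(iii) Let $\varphi_m$ minimize (2) with its first term replaced by $V(\varphi)$. By Lemma 1 and strong convexity, $\hat\varphi_{n,m}\to\varphi_m$ in probability along every admissible sequence. Both measures have mass one, and each $\sqrt k\{\alpha_n\mathrm H_n(\lambda,y)-1\}$ is tight. Thus $\sqrt k\{\mathrm H_n(\hat\varphi_{n,m})-\mathrm H_n(\varphi_m)\}=o_P(1)$, and the risk is at most $V(\varphi_m)+B(\varphi_m)^2$.

Given $\varphi\in\Phi_1$, move its distinct directions and levels to nearby distinct dyadic ones. By (6) and dominated convergence, this changes $V$ and $B$ arbitrarily little. The resulting measure is supported on every sufficiently fine grid, and its penalty in (2) tends to zero. Hence $\limsup_m\{V(\varphi_m)+B(\varphi_m)^2\}\le R^\circ$ by (ii). □

### 5.5 The proofs of Proposition 1 and Theorem 2

We say that $\mu$ has *atoms* $z_1,\dots,z_N$ with *masses* $p_j$ if
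$$\mu(E)=\sum_jp_j\int_0^\infty\mathbf 1(t^{-1/\alpha}z_j\in E)\,dt.$$
Then $w(\lambda)=\sum_jp_j(\lambda'z_j)^\alpha$. In (4), the expectation becomes a sum with weights $p_j$, and $f_\lambda=(\lambda'z_j)^\alpha/w(\lambda)$ at the $j$th atom.

The generator that is uniform on the points $(Np_j)^{1/\alpha}z_j$ has $f_\lambda\le N$, so Lemma 3 gives $G(\mu)\le N$. Unused coordinates are always discarded. An example can be moved to any larger dimension by repeating a coordinate, since this does not change the family $\{f_\lambda\}$.

Let $\theta_1,\dots,\theta_{2N}$ be independent random patterns of order $q$. Then $\theta_i'\theta_i=q$. Given $\theta_j$, the variables $\theta_i'\theta_j$, $i\ne j$, are independent and binomial$(q,1/q)$. The supremum $M_p$ over $q$ of their $p$th moments is finite, because $\mathrm E\exp(\theta_i'\theta_j)\le e^{e-1}$.

Put $\epsilon_i=1$ for $i\le N$ and $\epsilon_i=-1$ for $i>N$. Define
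$$E_{ij}=(\theta_i'\theta_j/q)^\alpha\,\mathbf 1(i\ne j),\qquad D_j=\int_0^\infty\Big\{\sum_{i\ne j}\epsilon_i\mathbf 1(E_{ij}>t)\Big\}^2dt.$$

**Lemma 6** *Let $\zeta=32\sqrt{M_{2\alpha}}\,Nq^{-\alpha}\le1$. With probability at least $1-\zeta/4$,*
$$\max_i\sum_jE_{ij}\le\frac14,\qquad\sum_{j=1}^{2N}D_j\le N. \tag{11}$$

*Proof* A row sum has mean at most $2NM_\alpha q^{-\alpha}\le\zeta/16$ and variance at most $2NM_{2\alpha}q^{-2\alpha}$. By Chebyshev's inequality and a union bound, the first inequality fails with probability at most $\zeta^2/9$.

Let $\pi(t)=P(E_{12}>t)$. Since $\sum_{i\ne j}\epsilon_i=\pm1$, the integrand of $D_j$ has mean $(2N-1)\pi(1-\pi)+\pi^2\le2N\pi$. Thus $\mathrm ED_j\le\zeta/16$, and the second inequality fails with probability at most $\zeta/8$. □

*Proof of Proposition 1* The upper bound was noted above. Take $C=32\sqrt{M_{2\alpha}}$, so that there is nothing to prove if $\zeta>1$. Draw $N$ auxiliary patterns and suppose that (11) holds. Give $\mu_N$ the atoms $\theta_j/q$, $j\le N$, with unit masses.

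The numbers $y_i=w(\theta_i)$ lie in $[1,5/4]$ for $i\le N$ and in $[0,1/4]$ for $i>N$. Hence $Y=\sum_i\epsilon_iy_i\ge3N/4$. Let $\varphi\in\Phi_1$ put weight $\epsilon_iy_i/Y$ at $(\theta_i,y_i)$, omitting terms with $y_i=0$. Its total variation is at most $2$, so $B(\varphi)\le2(5/4)^\rho b_\rho$. Since $\{T_{\theta_i}<y_i\}=\{x:\theta_i'x>1\}$,
$$V(\varphi)\le Y^{-2}\sum_{j\le N}2(1+D_j)\le8/N.$$
Multiplying all levels by $x$ divides $V$ by $x$ and multiplies $B$ by $x^\rho$. With $x=N^{-1/(2\rho+1)}$, we get $V+B^2\le C(\rho)N^{-r}$. Proposition 2 now gives $G(\mu_N)\ge c(\rho)N$. □

*Proof of Theorem 2* (i) The bounds on $G$ are in Lemma 3. For the strict risk, use the setting of Sect. 5.3. Let $u$ be $(\tau,b)$-feasible in dimension one, and take
$$h(t,z)=u(t/K),\qquad h_n(t,z)=u^{[n]}(t/K).$$
Then (10) holds and $\|h\|^2=K\|u\|^2$. On $(0,s_n)$, the variable $S=t/f_\lambda$ has density
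$$(k/n)\,\mathrm E\big[f_\lambda\exp\{\delta u^{[n]}(sf_\lambda/K)\}\big].$$
Apply Lemma 5 with $F=f_\lambda/K$ under the probability measure with density $f_\lambda$. There $F\le1$ and $\mathrm EF^{-1}\le K$. Since $n_0$ is independent of $\lambda$, the sequence $(P_{n,\eta})$ is strictly admissible. Lemma 4 and (8) give the bound as in Theorem 1(i), with $KI_1$ in place of $I$.

(ii) If $\mu$ is concentrated on the axes, the isometries associated with the $d$ coordinates have orthogonal ranges. Bessel's inequality gives $\|h\|^2\ge dI_1$ for feasible $h$. As there are $d$ atoms, $G(\mu)=d$.

For $\alpha>2$ and large $d$, apply Proposition 1 with $q=\lfloor\sqrt d\rfloor$ and $N=\lfloor q^\alpha/(2C)\rfloor$, and repeat coordinates as needed. Bounded $d$ are covered by $G\ge1$. □

### 5.6 The proof of Theorem 3

*Step 1: upper bounds for signed weights.* We have $1=\mathrm E\int_0^\infty\varphi\{f_\lambda>t\}dt$. For the generator of Lemma 2, the integrand vanishes for $t>\kappa_d$. The Cauchy–Schwarz inequality gives $1\le\kappa_dv(\varphi;\mu)$.

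If $\varphi$ has $m$ support points, the integrand is supported on a set of $\nu$-measure at most $\mathrm E\max_if_{\lambda_i}\le m$. Thus $1\le mv(\varphi;\mu)$.

When $\mu$ is concentrated on the axes, equal weights on the coordinates give $v=1/d$. This proves the theorem for $\alpha\le2$, and it shows that $g_+\ge d$ for every $\alpha$. From now on let $\alpha>2$. In the constructions below we may assume that $d$ is large.

*Step 2: a signed measure at a single level.* Take $q=\lfloor\sqrt{d-2}\rfloor$ and $N=\lfloor q^\alpha/(32\sqrt{M_{2\alpha}})\rfloor$, and fix patterns satisfying (11). Let $p\in\mathbb R^{2N}$ solve
$$p_i+\sum_jE_{ij}p_j=\begin{cases}1,&i\le N,\\ 1/2,&i>N.\end{cases}$$
By the Neumann series, each $p_i$ is within $1/3$ of the right side. Hence $1/6\le p_i\le4/3$.

Add two coordinates, with unit vectors $e$ and $\tilde e$. Let $\mu$ have atoms $\theta_j/q$ with masses $p_j$, $j\le2N$, and atoms $e,\tilde e$ with mass $1/2$ each. Let $\varphi$ put

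- weight $2/N$ on each $\theta_i$, $i\le N$;
- weight $-1/N$ on each of $\theta_i+e$ and $\theta_i+\tilde e$, $i>N$;
- weight $1$ on $e+\tilde e$.

This measure has mass $1$ and total variation $5$. By the choice of $p$, all these portfolios have $w=1$. At the atoms $e$ and $\tilde e$, the weights cancel and $\varphi\{f_\lambda>t\}=0$ for all $t>0$. At the atom $\theta_j/q$,
$$\varphi\{f_\lambda>t\}=\frac2N\Big\{\epsilon_j\mathbf 1(t<1)+\sum_{i\ne j}\epsilon_i\mathbf 1(E_{ij}>t)\Big\}.$$
Therefore
$$v(\varphi;\mu)\le\frac4{N^2}\cdot\frac43\sum_{j\le2N}2(1+D_j)\le\frac{32}N.$$
Since $N\asymp d^{\alpha/2}$, the assertions about $g_\pm$ follow.

*Step 3: the upper bound for nonnegative weights.* Let $\varphi$ be a probability measure. Put $\xi=\lambda/w(\lambda)^{1/\alpha}$ with $\lambda\sim\varphi$. For fixed $z\ge0$, let $Q_z$ be the decreasing rearrangement of $\xi'z$ on $(0,1)$, and set
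$$v(z)=\int_0^\infty P\{(\xi'z)^\alpha>t\}^2dt=2\int_0^1Q_z(s)^\alpha s\,ds.$$
Both integrals equal the mean of the minimum of two independent copies of $(\xi'z)^\alpha$. By (4), $v(\varphi;\mu)=\mathrm Ev(Z)$.

We discard directions of high leverage, in the spirit of the outlier removal of Dunagan and Vempala (2004). Let $N=8d$, and let $\xi_0,\dots,\xi_N$ be independent copies of $\xi$. Consider the orthogonal projection onto the column space of the matrix with rows $\xi_i'$, and let $\ell_i$ be its diagonal entries. They are exchangeable and sum to at most $d$, so $P(\ell_0>1/2)\le1/4$. Since $(\xi_0'z)^2\le\ell_0\sum_{i=0}^N(\xi_i'z)^2$, on $\{\ell_0\le1/2\}$ we have
$$(\xi_0'z)^2\le\sum_{i=1}^N(\xi_i'z)^2\quad\text{for all }z. \tag{12}$$
By Markov's inequality, the set $\mathcal G=\{x:P(\ell_0\le1/2\mid\xi_0=x)\ge1/2\}$ satisfies $P(\xi\in\mathcal G)\ge1/2$.

Fix $z$ and put $s_0=1/(8N)$. The sum in (12) has the law of $\sum_iQ_z(\omega_i)^2$, with independent uniform $\omega_i$. All $\omega_i$ exceed $s_0$ with probability at least $7/8$. By Markov's inequality, the sum is therefore at most $4N\int_{s_0}^1Q_z^2$ with probability at least $5/8$.

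Given $\xi_0=x\in\mathcal G$, this event must intersect $\{\ell_0\le1/2\}$. By (12) and Hölder's inequality,
$$(x'z)^2\le4N\int_{s_0}^1Q_z^2\le4N\,v(z)^{2/\alpha}\Big(\int_{s_0}^1s^{-2/(\alpha-2)}ds\Big)^{1-2/\alpha}.$$
Thus $(x'z)^\alpha\le\Gamma^2v(z)$ for all $x\in\mathcal G$ and all $z\ge0$, where
$$\Gamma=(4N)^{\alpha/4}\Big(\int_{s_0}^1s^{-2/(\alpha-2)}ds\Big)^{(\alpha-2)/4}.$$
The Cauchy–Schwarz inequality now gives
$$\mathrm E\{(\xi'z)^\alpha\mathbf 1(\xi\in\mathcal G)\}\le\int_0^{\Gamma^2v(z)}P\{(\xi'z)^\alpha>t\}dt\le\Gamma v(z).$$
Integrate over the law of $Z$. Since $\mathrm E(x'Z)^\alpha=1$ for every value $x$ of $\xi$, we obtain $1/2\le\Gamma v(\varphi;\mu)$. Finally, $\Gamma$ has order $d$, $d\sqrt{\log d}$ or $d^{\alpha/4}$, according as $\alpha<4$, $\alpha=4$ or $\alpha>4$.

*Step 4: sharpness for nonnegative weights.* Let $z_1,\dots,z_N$ be nonnegative Euclidean unit vectors. Use them both as atoms of unit mass and as equally weighted portfolios. Put $E_{ij}=(z_i'z_j)^\alpha$ for $i\ne j$. Since $w(z_i)\ge1$, formula (4) gives
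$$v(\varphi;\mu)\le\frac2{N^2}\sum_j(1+O_j),\qquad O_j=\sum_{i,i'\ne j}E_{ij}\wedge E_{i'j}.$$
It suffices to construct random vectors with $\mathrm EO_j\le C(\alpha)$, for then some realization has $v\le C'(\alpha)/N$.

For $\alpha>4$, take $q=\lfloor\sqrt d\rfloor$, $N=\lfloor q^{\alpha/2}\rfloor$ and $z_i=\theta_i/\sqrt q$. Then $\mathrm EO_j\le N^2M_\alpha q^{-\alpha}\le M_\alpha$, and $N\asymp d^{\alpha/4}$.

For $\alpha=4$, let $J$ be the largest integer with $J4^J\le d$. Put $D=\lceil J^{3/2}\rceil$ and $N=D4^J$, so that $N\asymp d\sqrt{\log d}$. At each level $l=1,\dots,J$, divide $\{1,\dots,N\}$ into consecutive blocks of size $D4^l$, and give each block its own $4^l$ coordinates. This uses $J4^J$ coordinates in total.

For each index $i$ and level $l$, draw an independent pattern of order $2^l$ in the coordinates of the block containing $i$, and multiply it by $(J2^l)^{-1/2}$. Let $z_i$ be the concatenation over the levels. Then $|z_i|=1$.

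For $i\ne j$, let $l(i,j)$ be the first level at which $i$ and $j$ share a block. Minkowski's inequality gives
$$\mathrm EE_{ij}\le M_4\Big(J^{-1}\sum_{l\ge l(i,j)}2^{-l}\Big)^4\le M_4J^{-4}16^{1-l(i,j)}.$$
At most $D4^l$ indices $i$ satisfy $l(i,j)\le l$. Bounding each minimum in $O_j$ by the entry with the larger level, we get $O_j\le2\sum_{i\ne j}D4^{l(i,j)}E_{ij}$. Hence
$$\mathrm EO_j\le2\sum_{l=1}^J(D4^l)^2M_4J^{-4}16^{1-l}=32M_4D^2J^{-3}\le128M_4.$$
This completes the proof. □
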